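# On the Sharp Limits of Source Recovery with Internal Auxiliaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim et al. [2026] identify latent subspaces from observed sources that enter the mixing. They assume volume preservation and a learned-to-true reparameterization that does not depend on the observed sources, and they leave open whether the second assumption can be relaxed. We replace it with $C^k$ bounds on the mixing, $k\ge2$, and study the population-level leakage between subspaces on a bounded region. Suppose the source density is smooth, peaks inside the region, and varies with the auxiliary at length scale $\ell$. Then the worst-case leakage is at least of order $\ell^k$ with volume preservation and $\ell^{k^2/(k+1)}$ without it, even if the source law is known. We prove matching upper bounds for smooth, decaying mechanisms of period $\ell$ that satisfy the usual variability condition. For Gaussian blocks and a scalar auxiliary we also locate the threshold for exact recovery. No $C^k$ parameter curve is identifiable, even with volume preservation. A generic curve that is $C^\alpha$ for every $\alpha<k$ is identifiable without volume preservation, up to a permutation and auxiliary-dependent transformations within blocks.

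## 1 INTRODUCTION

Independent sources cannot be recovered from a nonlinear mixture without further information [Hyvärinen and Pajunen, 1999]. An auxiliary variable that changes the source distribution can supply this information [Hyvärinen et al., 2019]. The proof compares several auxiliary values, and it needs the mixing to be the same at all of them.

Kim et al. [2026] study *internal* auxiliaries, which are themselves inputs of the mixing, as a measured joint angle is an input to the image of a robot arm. Their Prop. 1 identifies the unobserved subspaces under volume-preserving (VP) mixing and a variability condition. It also assumes that the map from learned to true sources is the same at every auxiliary value (their App. Assumption 3). This assumption relates the learned model to the unknown true one. The authors note that it is a restriction and leave its relaxation open (their App. G).

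We ask what can be recovered when each mixing map is only assumed to be $C^k$. The answer depends on how quickly the auxiliary changes the sources. Our contributions are threefold.

1. **Lower bounds.** For every smooth mechanism that peaks inside the region of interest and varies at scale $\ell$, we construct equivalent models with leakage of order $\ell^k$ under VP and $\ell^{k^2/(k+1)}$ without VP (Prop. 1). No variability condition can therefore replace the common reparameterization for these mechanisms.
2. **Matching upper bounds.** We give a stable recovery theorem under a condition on the source mechanism alone (Prop. 2). It attains both rates for smooth, decaying, periodic mechanisms with sufficient variability (Prop. 3). For $k=2$, the smoothness used by Kim et al., the rates are $\ell^2$ and $\ell^{4/3}$.
3. **A threshold.** For Gaussian blocks and a scalar auxiliary, exact recovery fails whenever the parameters are $C^k$ in the auxiliary. It holds generically just below $C^k$, up to blockwise transformations that may depend on the auxiliary (Prop. 4).

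In these settings VP improves the exponent by exactly the factor $(k+1)/k$, and it does not move the threshold.

## 2 RELATED WORK

**Identifiability via Auxiliaries** The cross-derivative argument and its variability condition are due to Hyvärinen et al. [2019]. Subspace versions appear in Setlur et al. [2020] and Zheng and Zhang [2023], and Yang et al. [2022] combine auxiliaries with VP mixing. These results and that of Kim et al. [2026] all use one reparameterization for every auxiliary value. Our Lemma 4 is a finite-difference form of the classical argument that tolerates uniform errors.

**Spurious Solutions** Measure-preserving maps are a standard obstruction [Hyvärinen and Pajunen, 1999]. Buchholz et al. [2022] generate them by flows and show that VP mixing is not identifiable from one distribution. Our VP lower bound uses their level-set flows, with added control of the dependence on the auxiliary. The larger lower bound without VP needs a second construction at an intermediate spatial scale. Buchholz and Schölkopf [2024] prove approximate identifiability for a different relaxation, namely nearly isometric mixing.

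**Identification from Smoothness** Replacing an exclusion restriction by smoothness is the idea behind regression discontinuity and kink designs [Hahn et al., 2001, Card et al., 2015]. A related separation of scales controls spatial confounding [Paciorek, 2010]. In nonlinear ICA, Manring and Huang [2026] combine analytic mixing with densities that have kinks in the source coordinate. Our densities are smooth in that coordinate and may be Gaussian. We know of no earlier leakage rates for a nonparametric mixing that depends on the auxiliary.

## 3 PRELIMINARIES AND PROBLEM FORMULATION

Fix an integer $k\ge2$. Partition the coordinates of $\mathbb R^q$ into $d\ge2$ blocks $c_1,\dots,c_d$ of sizes $q_1,\dots,q_d$. A function is *additive* if it is a sum of functions of single blocks.

**Data Generating Process** The observed source $o$ has a positive density on an open convex set $U\subseteq\mathbb R^m$. As in Prop. 1 of Kim et al., we condition on all observed sources, and

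$$x=g(o,z),\qquad p(z\mid o)=\prod_{j=1}^d p(z_{c_j}\mid o)>0 .$$

Here $g$ is a $C^k$ diffeomorphism from $U\times\mathbb R^q$ onto an open set. We call $\phi(z,o)=\log p(z\mid o)$ the *mechanism*. Throughout, $\phi$ is smooth in $z$, and $\phi$ and its $z$-derivatives are jointly continuous.

A learned model $(\hat g,\hat p)$ has the same form and the same blocks, with $\hat p$ positive and continuous. We write $y$ for its unobserved coordinates. It is *equivalent* to the true model if it gives the same laws of $o$ and $x$, and $g^{-1}\circ\hat g$ is a diffeomorphism of $U\times\mathbb R^q$ of the form $(o,y)\mapsto(o,r_o(y))$. Changing variables gives

$$\phi(r_o(y),o)+\log|\det Dr_o(y)|=\log\hat p(y\mid o). \tag{1}$$

**Definition 1** (Gauge). *A gauge is a $C^k$ map $(o,y)\mapsto r_o(y)$ such that each $r_o$ is a diffeomorphism of $\mathbb R^q$ and the left side of Eq. 1 is additive in $y$. It is VP if $|\det Dr_o|\equiv1$.*

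Every gauge defines an equivalent model by $\hat g(o,y)=g(o,r_o(y))$. If $g$ is VP, then $\hat g$ is VP exactly when $r$ is. App. Assumption 3 of Kim et al. says that $r_o$ does not depend on $o$.

### 3.1 VARIABILITY

Let $M=q+\sum_j q_j(q_j+1)/2$. For a smooth additive function $\psi$, collect its gradient and the distinct entries of its block Hessians:

$$\mathbf w(z;\psi)=\big(\nabla\psi(z),\ \{\operatorname{vech}\nabla^2_{c_j}\psi(z)\}_{j=1}^d\big)\in\mathbb R^M .$$

A family $\Psi$ has *full variability* on a set $S$ if $\{\mathbf w(z;\psi):\psi\in\Psi\}$ spans $\mathbb R^M$ for every $z\in S$. This is the rank condition of Kim et al., stated for a general family.

### 3.2 PROBLEM FORMULATION

Fix $R\ge1$, and put $Q=[-R,R]^q$ and $Q^+=[-R-1,R+1]^q$. Norms $L^s(Q)$ use the uniform probability measure. The *leakage* of a map $h$ is the error in reading each true block from a single learned block:

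$$\operatorname{leak}_s(h)=\min_{\pi}\max_j\inf_f\big\|h_{c_j}(y)-f(y_{c_{\pi(j)}})\big\|_{L^s(Q)},\qquad 1\le s\le\infty,$$

where $\pi$ ranges over permutations of the blocks. Leakage is nondecreasing in $s$.

Fix $B\ge B_0:=\sqrt q\,(R+1)+1$. Let $\mathcal G_B$ consist of the gauges for which the following are at most $B$ in norm on $U\times Q^+$: the map $r$, its partial derivatives in $(o,y)$ up to order $k$, and $(Dr_o)^{-1}$. By the chain rule, such a bound follows from separate bounds on $g$, $\hat g$ and their inverses. We study the *identification radius*

$$\operatorname{Rad}_s(o_0)=\sup_{r\in\mathcal G_B}\operatorname{leak}_s(r_{o_0}),$$

and write $\operatorname{Rad}^{\rm vp}_s(o_0)$ for the supremum over VP gauges in $\mathcal G_B$.

**Motivating Example** Take two centered Gaussian sources with standard deviations $\sigma_1(o)$ and $\sigma_2(o)$. Standardize them, rotate by an angle $\epsilon$, and undo the standardization. This preserves volume and the source law, and its off-diagonal entries have size $\epsilon(\sigma_1/\sigma_2)^{\pm1}$. If the ratio oscillates at scale $\ell$, a $C^k$ bound permits $\epsilon$ of order $\ell^k$. We show that, in the setting of Prop. 3, no VP gauge leaks more than this order, while some other gauges do.

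## 4 LIMITS OF IDENTIFIABILITY

We state the lower bounds first (Sec. 4.1), then the upper bounds (Sec. 4.2), and then a class on which they agree (Sec. 4.3). Proofs are in App. A.

### 4.1 LOWER BOUNDS FOR SMOOTH MECHANISMS

**Proposition 1** (Unavoidable leakage). *Let $0<\ell\le1$, and suppose the following assumptions hold:*

1. *For $|\mu|\le k$ and $|\nu|\le k+1$, the derivative $\partial_o^\mu\partial_z^\nu\phi$ is continuous and bounded by $A\ell^{-|\mu|}$ for $o\in U$ and $z\in Q$.*
2. *For every $o\in U$, $\phi(0,o)\ge1+\max_{z\in\partial Q}\phi(z,o)$.*

*Then there is $c>0$, depending only on $A,R,k,q,m$, such that for every $o_0\in U$,*

$$\operatorname{Rad}_1^{\rm vp}(o_0)\ge c\,\ell^k,\qquad \operatorname{Rad}_1(o_0)\ge c\,\ell^{k^2/(k+1)} .$$

*Both bounds are witnessed by gauges with $\hat p=p$.*

Since $\hat p=p$, knowing the latent graph and every source mechanism does not reduce these bounds.

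**Corollary 1** (Failure of exact recovery). *Suppose the derivatives in Assumption 1 exist and are continuous for all $z$ and all $o$ near some $o_0$. Suppose also that $p(z\mid o_0)\to0$ as $|z|\to\infty$. Then there is a VP gauge with $\hat p=p$ for which two learned blocks affect the same true block at some point.*

The block-support exclusion in Prop. 1 of Kim et al. therefore fails for all such mechanisms once their App. Assumption 3 is removed.

### 4.2 RECOVERY WITHOUT A COMMON GAUGE

The classical proof subtracts log-densities at two auxiliary values. We use weighted sums that also cancel the drift of the gauge. For a closed ball $S$ centered at the origin, let

$$[f]_S=\max_{1\le|\nu|\le k}\ \sup_S|\partial^\nu f| .$$

This seminorm ignores additive constants.

**Definition 2** (Contrast). *A contrast for $\psi$ at $o_0$ consists of a unit vector $e$, finitely many nodes $t_i$ with $o_i=o_0+t_ie\in U$, and real weights $\lambda_i$. It has cost at most $\eta$ on $S$ if, for $n=0,\dots,k-1$,*

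$$\text{(C1)}\ \ \sum_i|\lambda_i||t_i|^k\le\eta,\qquad \text{(C2)}\ \ \sum_i\lambda_it_i^n=0,$$

$$\text{(C3)}\ \ \Big[\sum_i\lambda_it_i^n\,\phi(\cdot,o_i)-\mathbf 1_{n=0}\,\psi\Big]_S\le\eta .$$

These conditions involve only the true source mechanism.

**Proposition 2** (Stable recovery). *Let $S$ be the centered ball of radius $B+1$, and suppose the following assumptions hold:*

1. *$[\phi(\cdot,o)]_S\le A$ for all $o\in U$.*
2. *$\Psi$ is a finite family of smooth additive functions with full variability on $S$.*
3. *Every $\psi\in\Psi$ has a contrast at $o_0$ of cost at most $\eta>0$ on $S$.*

*Then*

$$\operatorname{Rad}^{\rm vp}_\infty(o_0)\le C\eta,\qquad \operatorname{Rad}_\infty(o_0)\le C\eta^{k/(k+1)},$$

*where $C$ depends only on $A,B,R,k,m,\Psi$ and the blocks.*

**Corollary 2** (Exact recovery). *Suppose that for each $o_0$ in a dense subset of $U$ and each centered ball $S$, there is a family $\Psi$ as in Assumption 2 whose members have contrasts at $o_0$ with arbitrarily small cost and nodes. Then every gauge, VP or not, has the form*

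$$(r_o(y))_{c_j}=f_j(o,y_{c_{\pi(j)}}), \tag{2}$$

*for a single permutation $\pi$, where each $f_j(o,\cdot)$ is a diffeomorphism.*

**Remark 1.** The dependence of $f_j$ on $o$ cannot be removed, because $r_o(y)=y+a(o)$ is a VP gauge for every $C^k$ function $a$. The block-matching condition of Kim et al. (their App. Assumption 6) is not assumed here. It follows from both models having $d$ blocks.

### 4.3 SHARP RATES

**Proposition 3** (Matching bounds). *Let $U=\mathbb R$ and $\phi(z,o)=\phi_*(z,o/\ell)$, and suppose the following assumptions hold:*

1. *The mechanism $\phi_*(z,\tau)$ is jointly smooth and has period $1$ in $\tau$.*
2. *$\phi_*(z,\tau)\to-\infty$ as $|z|\to\infty$, uniformly in $\tau$.*
3. *The family $\{\phi_*(\cdot,\tau)-\phi_*(\cdot,0):\tau\in\mathbb R\}$ has full variability on $\mathbb R^q$.*

*Then for every sufficiently large $R$ and every $B\ge B_0$,*

$$\operatorname{Rad}_s^{\rm vp}(o_0)\asymp\ell^k,\qquad \operatorname{Rad}_s(o_0)\asymp\ell^{k^2/(k+1)},$$

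*with constants independent of $\ell\in(0,1]$, $o_0\in\mathbb R$ and $s\in[1,\infty]$.*

Assumption 3 is the variability condition that Kim et al. use for external auxiliaries, and it implies their condition for internal ones. The rates hold for each such mechanism individually.

## 5 GAUSSIAN SOURCES

Let $T=(T_1,\dots,T_M)$ list the monomials $z_a$, and the monomials $z_az_b$ with $a\le b$ in the same block. Gaussian blocks have mechanism

$$\phi(z,o)=\theta(o)\cdot T(z)-\Lambda(\theta(o)),$$

where $\Lambda$ is the log-normalizer. The parameter $\theta(o)$ lies in the open set $\Theta\subset\mathbb R^M$ on which the quadratic part is negative definite. The vectors $\mathbf w(z;T_i)$ form a triangular matrix with nonzero diagonal, so $\{T_i\}$ has full variability everywhere.

**Smooth Parameters** Take $\theta^*\in\Theta$ and a small $\epsilon>0$. The curve

$$\theta(o)=\theta^*+\epsilon\big(\sin(2\pi o/\ell),\dots,\sin(2\pi Mo/\ell)\big)$$

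satisfies the assumptions of Prop. 3.

**Rough Parameters** Let $U=(0,1)$. Call $\theta$ *identifiable* if every gauge has the form of Eq. 2. Let $\mathcal E$ be the set of curves $[0,1]\to\Theta$ that are $C^\alpha$ for all $\alpha<k$, with the topology of these Hölder norms. It is an open subset of a Fréchet space, and hence a Baire space.

**Proposition 4** (Smoothness threshold).

1. *If $\theta$ is $C^k$ on some open subinterval, it is not identifiable, even among VP gauges.*
2. *The identifiable curves contain a dense $G_\delta$ subset of $\mathcal E$.*
3. *Let $V$ be the $(k-1)$-fold integral of an $M$-dimensional Brownian motion. Almost surely, every curve $\theta^*+\epsilon V$ with $\epsilon>0$ that maps $[0,1]$ into $\Theta$ is identifiable.*

For $k=2$, a single scalar auxiliary with integrated Brownian parameters thus identifies any number of Gaussian blocks under arbitrary $C^2$ mixing.

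## 6 CONCLUSION

We replaced the common reparameterization of Kim et al. by smoothness of the mixing. For smooth decaying mechanisms, exact recovery is then impossible. For periodic ones with full variability, the loss is of order $\ell^k$ with VP and $\ell^{k^2/(k+1)}$ without it. For Gaussian blocks, exact recovery returns generically once the auxiliary acts less smoothly on the sources than on the mixing.

## A THEORETICAL ANALYSIS

Constants $c,C>0$ may change from line to line. They depend only on the quantities allowed in the statement being proved.

### A.1 LOWER BOUNDS

Fix coordinates $a\in c_1$ and $b\in c_2$. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(Q)$, and $e_a,e_b$ for coordinate vectors.

**Lemma 1** (Flows). *Let $0<\epsilon\le1$. Let $X(o,y)\in\mathbb R^q$ be jointly $C^k$ and vanish for $y\notin Q$, with*

$$\|X\|_{C^k}\le C_0,\qquad |X|\le C_0\epsilon,\qquad \operatorname{div}_y\big(p(y\mid o)X\big)=0 .$$

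*Suppose a function $\xi$ on $Q$ has $|\xi|\le1$, integrates to zero along every line in direction $e_b$, and satisfies $\langle\xi,X_a(o_0,\cdot)\rangle\ge c_0\epsilon$. Then for a small $\sigma>0$ independent of $\epsilon$, the time-$\sigma$ flow $r$ of $X$ lies in $\mathcal G_B$, has $\hat p=p$, and satisfies $\operatorname{leak}_1(r_{o_0})\ge c\epsilon$. It is VP if $\operatorname{div}_yX=0$.*

*Proof.* Liouville's theorem gives $\hat p=p$ and the last claim. For $\sigma\le1$, Gronwall's inequality applied to the variational equations bounds the derivatives of the flow of orders $1,\dots,k$. The integral equation of the flow then gives $\|r-y\|_{C^k}\le C\sigma$. Hence $r\in\mathcal G_B$ for small $\sigma$.

Since $|X|\le C_0\epsilon$ and $X$ is Lipschitz,

$$r_{o_0}(y)=y+\sigma X(o_0,y)+O(\sigma^2\epsilon).$$

Let $\rho$ be coordinate $a$ of $r_{o_0}$, and let $f$ be an integrable function of block $\pi(1)$.

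If $\pi(1)=1$, neither $y_a$ nor $f$ depends on $y_b$. Therefore

$$\|\rho-f\|_{L^1}\ge\langle\xi,\rho-f\rangle\ge c_0\sigma\epsilon-C\sigma^2\epsilon .$$

If $\pi(1)\ne1$, then $f$ does not depend on $y_a$. Therefore

$$\|\rho-f\|_{L^1}\ge\langle y_a/R,\rho-f\rangle\ge R/3-C_0\sigma .$$

For a small fixed $\sigma$, both bounds are at least $c\epsilon$. □

**Proof of Prop. 1, with VP.** Choose a smooth function $\kappa$ that vanishes on $(-\infty,-1/2]$ and has $\kappa(0)=1$. On $Q$, set

$$G(o,y)=\kappa\big(\phi(y,o)-\phi(0,o)\big).$$

By Assumption 2, $G$ vanishes near $\partial Q$, so we may extend it by zero. By Assumption 1 and the chain rule, $|\partial_o^\mu\partial_y^\nu G|\le C\ell^{-|\mu|}$ for $|\mu|\le k$ and $|\nu|\le k+1$. Define

$$X=\ell^k\,(\partial_bG\,e_a-\partial_aG\,e_b).$$

Then $\|X\|_{C^k}\le C$ and $|X|\le C\ell^k$. Moreover $\operatorname{div}_yX=0$ and $X\cdot\nabla_y\phi=0$, so $\operatorname{div}_y(pX)=0$.

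Take $\xi=\partial_bG(o_0,\cdot)/C$, which integrates to zero in direction $e_b$. Since $G(o_0,0)=1$ and $|\nabla_yG|\le C$, we have $\|G(o_0,\cdot)\|_{L^2}\ge c$. As $G$ vanishes on $\partial Q$, the one-dimensional Poincaré inequality gives $\|\partial_bG(o_0,\cdot)\|_{L^2}\ge c$. Thus $\langle\xi,X_a\rangle\ge c\ell^k$, and Lemma 1 applies with $\epsilon=\ell^k$. □

**Proof of Prop. 1, without VP.** Put $\delta=\ell^{k/(k+1)}$. Consider the cells $\bar y+\delta[-\frac12,\frac12]^q$ with $\bar y\in\delta\mathbb Z^q$ that lie in $Q$. They cover a fraction of $Q$ that is bounded below.

Fix a nonzero $\chi\in C_c^\infty((-\frac12,\frac12)^q)$, and let $Y=\partial_b\chi\,e_a-\partial_a\chi\,e_b$. On the cell centered at $\bar y$, define

$$X(o,y)=\delta^k\,\omega(o,y)\,Y\Big(\frac{y-\bar y}{\delta}\Big),\qquad \omega(o,y)=\frac{p(\bar y\mid o)}{p(y\mid o)} .$$

Set $X=0$ outside the cells. Since $\operatorname{div}Y=0$, we have $\operatorname{div}_y(pX)=0$. Also $|X|\le C\delta^k$.

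Assumption 1 gives $|\partial_o^\mu\partial_y^\nu\omega|\le C\ell^{-|\mu|}$ for $|\mu|\le k$ and $|\nu|\le k+1$. We gain a further factor $\delta$ from the identity $\omega(o,\bar y)=1$, which holds for all $o$. Indeed, for $\mu\neq0$ the derivative $\partial_o^\mu\omega$ vanishes at $\bar y$, so on the cell

$$|\partial_o^\mu\omega|\le C\delta\ell^{-|\mu|}.$$

Now let $|\mu|=i$ and $|\nu|=j$, with $i+j\le k$. If $i=0$, then $|\partial_y^\nu X|\le C\delta^{k-j}\le C$. If $i\ge1$, consider the terms in Leibniz's rule. Each either puts no $y$-derivative on $\omega$ and gains the factor $\delta$ above, or puts at most $j-1$ derivatives on $Y$. In both cases,

$$|\partial_o^\mu\partial_y^\nu X|\le C\delta^{k+1-j}\ell^{-i}\le C\delta^{i+1}\ell^{-i}=C\ell^{(k-i)/(k+1)}\le C .$$

Take $\xi=C^{-1}(\partial_b\chi)((y-\bar y)/\delta)$ on each cell and $\xi=0$ elsewhere. It integrates to zero in direction $e_b$. Since $\omega\ge e^{-2A}$, we have $\langle\xi,X_a\rangle\ge c\delta^k$. Lemma 1 applies with $\epsilon=\delta^k=\ell^{k^2/(k+1)}$. □

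**Proof of Corollary 1.** Choose $R$ so that $\phi(0,o_0)\ge2+\max_{\partial Q}\phi(\cdot,o_0)$. By continuity, both assumptions of Prop. 1 hold on a small ball around $o_0$, with $\ell=1$ and some $A$.

Multiply the VP field by a smooth cutoff in $o$ that is supported in this ball and equals $1$ at $o_0$. The proof of Lemma 1 gives $\langle\xi,\rho\rangle>0$, so $\partial_b\rho\ne0$ somewhere. For small $\sigma$, also $\partial_a\rho\neq0$ everywhere. □

### A.2 UPPER BOUNDS

Fix $r\in\mathcal G_B$, and let $Q'=[-R-\frac12,R+\frac12]^q$. Lemmas 2 and 3 concern a contrast for some $\psi\in\Psi$ of cost at most $\eta$.

**Lemma 2** (Freezing the gauge). *There is a number $\beta$, independent of $y$, such that uniformly for $y\in Q^+$,*

$$\sum_i\lambda_i\phi(r_{o_i}(y),o_i)=\psi(r_{o_0}(y))+\beta+O(\eta).$$

*Proof.* Fix $y$ and put $\gamma(t)=r_{o_0+te}(y)$. This curve lies in $S$, and its derivatives up to order $k$ are bounded. For a smooth function $f$, Taylor's theorem gives

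$$f(\gamma(t))=f(\gamma(0))+\sum_{n=1}^{k-1}t^n\mathcal D_nf+O\big([f]_S|t|^k\big).$$

Here $\mathcal D_nf$ is a linear combination of derivatives of $f$ at $\gamma(0)$, of orders $1,\dots,n$. Its coefficients are bounded and do not depend on $f$.

Apply this with $f=\phi(\cdot,o_i)$ and $t=t_i$, multiply by $\lambda_i$, and sum. The remainders total $O(\eta)$, by (C1) and Assumption 1. For $n\ge1$, the sum

$$\mathcal D_n\Big(\sum_i\lambda_it_i^n\phi(\cdot,o_i)\Big)$$

is $O(\eta)$, by (C3). Finally, (C3) with $n=0$ says that $\sum_i\lambda_i\phi(\cdot,o_i)-\psi$ has gradient $O(\eta)$ on $S$. It therefore differs from its value $\beta$ at the origin by $O(\eta)$. □

Choose $\zeta\in C_c^\infty(\mathbb R^q)$, supported in the unit ball, with integral $1$ and vanishing moments of orders $1,\dots,k-1$. Put $\zeta_\delta=\delta^{-q}\zeta(\cdot/\delta)$.

**Lemma 3** (Averaging the Jacobian). *For $0<\delta\le1/4$ and $y\in Q'$,*

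$$\Big|\sum_i\lambda_i\,\big(\zeta_\delta*\log|\det Dr_{o_i}|\big)(y)\Big|\le C\eta/\delta .$$

*Proof.* First suppose that $r$ is smooth. Write $J=Dr_{o_0+te}$ and $F(t)=(\zeta_\delta*\log|\det J|)(y)$. Differentiating $\partial_t\log|\det J|=\operatorname{tr}(J^{-1}\partial_tJ)$ gives

$$\partial_t^k\log|\det J|=\operatorname{tr}\big(J^{-1}D\,\partial_t^kr\big)+P .$$

The term $P$ is a polynomial in the entries of $J^{-1}$ and of $\partial_t^nJ$ for $1\le n<k$. These involve derivatives of $r$ of order at most $k$, so $P$ is bounded.

In the convolution of the trace term, integrate by parts to remove $D$ from $\partial_t^kr$. The derivative falls on $J^{-1}$ or on $\zeta_\delta$. The derivative of $J^{-1}$ is bounded because $k\ge2$, and $\|\nabla\zeta_\delta\|_{L^1(\mathbb R^q)}\le C/\delta$. Hence $|F^{(k)}|\le C/\delta$. Taylor's theorem, (C2) and (C1) now give the claim.

For a $C^k$ map $r$, mollify in $(o,y)$. Only the compact set formed by the segment containing $o_0$ and the nodes, times $[-R-\frac34,R+\frac34]^q$, is involved. There the mollifications converge in $C^k$ and eventually obey the bounds with $2B$. The argument above used only these bounds, so the inequality passes to the limit. □

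**Lemma 4** (Stability). *Let $h=r_{o_0}$. If each $\psi\circ h$, $\psi\in\Psi$, is uniformly within $\epsilon$ of an additive function on $Q'$, then $\operatorname{leak}_\infty(h)\le C\epsilon$.*

*Proof.* **Step 1: a four-point inequality.** Let $|z|\le B$, and let $u,v,\Delta$ have norm at most $\rho_0\le1/3$. Put

$$E_\psi=\psi(z+u+v+\Delta)-\psi(z+u)-\psi(z+v)+\psi(z).$$

The fundamental theorem of calculus gives the exact identity

$$E_\psi=\int_0^1\nabla\psi(z+u+v+t\Delta)\cdot\Delta\,dt+\int_0^1\!\!\int_0^1u^\top\nabla^2\psi(z+tu+t'v)\,v\,dt\,dt'.$$

The Hessian is block diagonal. Thus $(E_\psi)_{\psi\in\Psi}$ is a linear map applied to $\Delta$ and the symmetric matrices

$$\Sigma_j=\tfrac12\big(u_{c_j}v_{c_j}^\top+v_{c_j}u_{c_j}^\top\big).$$

The coefficients of this map are averages of derivatives of $\psi$ within distance $3\rho_0$ of $z$.

If these averages are replaced by the values at $z$, the map is injective by full variability. Its least singular value is then bounded below on $|z|\le B$, by compactness. By uniform continuity, a lower bound persists for the averaged coefficients when $\rho_0$ is a small constant. Since $\|\Sigma_j\|_F\ge|u_{c_j}||v_{c_j}|/\sqrt2$, we obtain

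$$|u_{c_j}|\,|v_{c_j}|\le C\max_{\psi\in\Psi}|E_\psi|\qquad\text{for every }j. \tag{3}$$

**Step 2: rectangles.** Let $y\in Q$. Let $\alpha$ be supported on one block, and let $\alpha'$ vanish on that block, with $|\alpha|,|\alpha'|\le\rho$. Set

$$z=h(y),\qquad u=h(y+\alpha)-z,\qquad v=h(y+\alpha')-z,$$

and $\Delta=h(y+\alpha+\alpha')-z-u-v$. The map $h$ is Lipschitz, so Step 1 applies for a small constant $\rho\le1/4$. An additive function has zero alternating sum on this rectangle, so $|E_\psi|\le4\epsilon$. Eq. 3 becomes

$$|h_{c_j}(y+\alpha)-h_{c_j}(y)|\cdot|h_{c_j}(y+\alpha')-h_{c_j}(y)|\le C_1\epsilon . \tag{4}$$

**Step 3: matching the blocks.** For each block $l$, fix a vector $\alpha_l$ of length $\rho$ supported on it. Define the $d\times d$ matrix

$$H_{jl}(y)=|h_{c_j}(y+\alpha_l)-h_{c_j}(y)| .$$

After decreasing $\rho$ if necessary,

$$|h(y+\alpha_l)-h(y)|\ge\rho/B-C\rho^2\ge\rho/(2B).$$

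Hence each column of $H(y)$ has an entry at least $\rho_1=\rho/(2B\sqrt d)$.

We may assume $C_1\epsilon<\rho_1^2$, since otherwise the trivial bound $\operatorname{leak}_\infty(h)\le B$ suffices. By Eq. 4, each row then has at most one entry that is at least $\rho_1$. These entries therefore form a permutation pattern. The sets

$$\{y\in Q:H_{j,\pi(j)}(y)\ge\rho_1\text{ for all }j\}$$

are closed, are disjoint for different $\pi$, and cover $Q$. Since $Q$ is connected, one permutation $\pi$ works everywhere.

Apply Eq. 4 with $\alpha=\alpha_{\pi(j)}$. Any step of length at most $\rho$ that fixes block $\pi(j)$ changes $h_{c_j}$ by at most $C_1\epsilon/\rho_1$. A bounded number of such steps inside $Q$ sets all other blocks to zero. Thus $h_{c_j}$ is within $C\epsilon$ of a function of $y_{c_{\pi(j)}}$. □

**Proof of Prop. 2.** Fix $\psi\in\Psi$ and its contrast. Sum Eq. 1 at the values $o_i$ with weights $\lambda_i$. By Lemma 2, on $Q^+$,

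$$\psi\circ r_{o_0}+\sum_i\lambda_i\log|\det Dr_{o_i}|=\text{additive}+O(\eta). \tag{5}$$

For a VP gauge the sum on the left vanishes, and Lemma 4 gives leakage at most $C\eta$.

For a general gauge, convolve Eq. 5 with $\zeta_\delta$. Additive functions remain additive. The function $\psi\circ r_{o_0}$ is bounded in $C^k$, so the moment conditions show that it changes by $O(\delta^k)$. By Lemma 3, on $Q'$,

$$\psi\circ r_{o_0}=\text{additive}+O(\delta^k+\eta/\delta).$$

Choose $\delta=\eta^{1/(k+1)}$ and apply Lemma 4. If this $\delta$ exceeds $1/4$, the bound $\operatorname{leak}_\infty\le B$ already proves the claim. □

**Proof of Corollary 2.** Fix a gauge $r$, a point $o_0$ of the dense set, and $R\ge1$. Restrict $o$ to a ball around $o_0$ whose closure lies in $U$. By compactness, $r\in\mathcal G_B$ for some $B$, and Assumption 1 of Prop. 2 holds. Letting $\eta\to0$ gives $\operatorname{leak}_\infty(r_{o_0})=0$.

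Since $R$ is arbitrary, every $Dr_{o_0}(y)$ is supported on the blocks $(j,\pi(j))$ of some permutation $\pi$. By density and continuity, the same holds at every $(o,y)$. Within the invertible matrices, the patterns of different permutations are disjoint closed sets. Connectedness of $U\times\mathbb R^q$ therefore gives a single $\pi$, which proves Eq. 2. Each factor is a diffeomorphism because their product is. □

### A.3 SHARP RATES AND THE THRESHOLD

For any $k$ distinct real numbers $\tau_i$, Lagrange interpolation at zero gives weights $L_i$ with

$$\sum_iL_i\tau_i^n=\mathbf 1_{n=0},\qquad 0\le n<k. \tag{6}$$

**Proof of Prop. 3.** Assumption 1 of Prop. 1 follows from smoothness and periodicity. Its Assumption 2 holds for large $R$ by uniform decay. This gives both lower bounds.

For the upper bounds, Assumption 1 of Prop. 2 again follows from periodicity. By compactness of $S$, finitely many functions $\psi=\phi_*(\cdot,\tau)-\phi_*(\cdot,0)$ have full variability on $S$. They do not depend on $\ell$.

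Given such a phase $\tau$, choose $u\in[0,1)$ with $o_0/\ell+u-\tau\in\mathbb Z$. At each node $t_i=\ell(u+i)$, $0\le i<k$, the mechanism equals $\phi_*(\cdot,\tau)$. The weights in Eq. 6 for the points $u+i$ are bounded uniformly in $u$.

Use these nodes and weights, together with those for phase $0$ taken with the opposite sign. Then (C2) holds, the left side of (C3) is zero, and (C1) holds with $\eta=C\ell^k$. Prop. 2 completes the proof. □

**Proof of Prop. 4.** Part 1 is Corollary 1. For parts 2 and 3 we apply Corollary 2 with $\Psi=\{T_1,\dots,T_M\}$ at every rational $o_0\in(0,1)$.

Let $e_1,\dots,e_M$ be the standard basis of $\mathbb R^M$. The seminorm in (C3) ignores the normalizer. It therefore suffices, for each $i$, to find arbitrarily small nodes $t$ and weights $\lambda_t$ that satisfy (C2) and make the following quantities arbitrarily small:

$$\sum_t|\lambda_t||t|^k,\qquad \Big|\sum_t\lambda_tt^n\theta(o_0+t)-\mathbf 1_{n=0}\,e_i\Big|\quad(0\le n<k). \tag{7}$$

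*Part 2.* Fix $o_0$ and an integer $N\ge1$. Consider the curves for which, for every $i$, all the $|t|$ and all quantities in Eq. 7 can be made smaller than $1/N$. This set is open in $\mathcal E$. By Baire's theorem, it remains to show that it is dense.

Smooth curves are dense in $\mathcal E$, since mollifications of a $C^{\alpha'}$ curve converge in $C^\alpha$ for $\alpha<\alpha'$. Fix a smooth $\theta^0\in\mathcal E$. Put $e_0=0$ and $I_i=\{ik+1,\dots,ik+k\}$ for $0\le i\le M$. Choose $\beta\in C_c^\infty(\mathbb R,\mathbb R^M)$ equal to $e_i$ on $I_i$, and set

$$\theta(o)=\theta^0(o)+\epsilon_\ell\,\beta\big((o-o_0)/\ell\big),\qquad \epsilon_\ell=\ell^k\log(1/\ell).$$

For each $\alpha<k$, the perturbation has $C^\alpha$ norm $O(\epsilon_\ell\ell^{-\alpha})$, which tends to zero with $\ell$.

Use the nodes $\ell\tau$ for $\tau\in I_i\cup I_0$. On $I_i$ take the weights of Eq. 6 divided by $\epsilon_\ell$, and on $I_0$ take the weights of Eq. 6 divided by $-\epsilon_\ell$. Then (C2) holds, and the first quantity in Eq. 7 is $O(\ell^k/\epsilon_\ell)$.

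In the second quantity, the perturbation contributes exactly $\mathbf 1_{n=0}e_i$ to the sum. The smooth function $t^n\theta^0(o_0+t)$ contributes $O(\ell^k/\epsilon_\ell)$, by Taylor's theorem and (C2). Since $\ell^k/\epsilon_\ell\to0$, density follows.

*Part 3.* Write

$$V(o)=\frac1{(k-1)!}\int_0^o(o-u)^{k-1}\,dW(u),$$

where $W$ is a Brownian motion on $[0,\infty)$. Splitting the integral at $o_0$ and rescaling gives, for $\tau\ge0$,

$$V(o_0+\ell\tau)=P(\ell\tau)+\ell^{k-1/2}V^\ell(\tau).$$

Here $P$ is a polynomial of degree less than $k$, and $V^\ell$ has the law of $V$.

Let $L=k(M+2)$. Evaluate the following $L$ functions at $\tau=1,\dots,L$:

$$\tau^n\quad(0\le n<2k),\qquad \tau^nV^\ell_i(\tau)\quad(0\le n<k,\ 1\le i\le M).$$

The determinant of the resulting matrix is a polynomial in the values of $V^\ell$. To see that it is a nonzero polynomial, assign the value $0$ at $2k$ nodes and each value $e_i$ at $k$ further nodes. In any linear relation among the functions, the first $2k$ nodes force the purely polynomial part to vanish. The other nodes then force the coefficient polynomial of each $V_i^\ell$ to vanish.

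The vector $(V^\ell(1),\dots,V^\ell(L))$ has a density, because the kernels $(\tau-u)_+^{k-1}$ are linearly independent. The matrix is therefore almost surely invertible.

For each $i$, let $\lambda^\ell$ be the weights whose sum against $V^\ell_i$ is $1$ and whose sum against every other listed function is $0$. Their law does not depend on $\ell$. Use the nodes $\ell\tau$ and the weights $\lambda^\ell/(\epsilon\ell^{k-1/2})$.

These weights annihilate all polynomials of degree less than $2k$. Hence (C2) holds, and the second quantity in Eq. 7 is zero. The first is at most

$$\epsilon^{-1}L^k\ell^{1/2}\|\lambda^\ell\|_1 .$$

The factor $\ell^{1/2}\|\lambda^\ell\|_1$ tends to zero in probability, and hence almost surely along a subsequence. The exceptional event does not depend on $\theta^*$ or $\epsilon$. Taking the union of these null events over all $i$ and all rational $o_0$ completes the proof. □

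## B LIMITATIONS AND FUTURE WORK

All results concern population distributions, and we do not track how the constants depend on the dimension. Props. 1 and 2 are general, but we prove that they match only for the mechanisms of Prop. 3. The threshold is established for Gaussian blocks with a scalar auxiliary. Below the threshold, identifiability holds generically and is not claimed for every curve. Finite-sample rates, and the case of observed sources that are not conditioned on, are not treated here.
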